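# Spreading the Target: Projection-Based Learning Trains Every Controllable Residual Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based learning trains a network by projecting onto local constraints. The vanishing-target theorem of Cyuzuzo Jambé, Quan and Patrinos shows that its learning signal decays exponentially with depth. We prove that this barrier can be removed by mirroring the initial weights, placing the hidden states along a path from the inputs to the labels, and retaining them between sweeps. Plain cyclic projections then train every sufficiently deep residual network that satisfies the Lie bracket condition of control theory, for brackets of any length. The weights converge to an exact fit at a linear rate independent of depth. For analytic architectures, the condition says precisely that the continuous-depth model can fit the given labels and all nearby ones. No large width, small initial loss or linear independence of the inputs is required. For two explicit narrow architectures, our method needs polynomially many projections, whereas resetting the hidden states forces superpolynomial work for every optimizer of bounded gain.

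## 1 Introduction

Projection-based learning (PBL) treats the weights and hidden states of a network as joint unknowns. Each elementary operation contributes one constraint, and training consists of projecting onto these constraints in turn [15, 6]. Cyuzuzo Jambé, Quan and Patrinos [13] recently made this approach competitive with backpropagation on shallow networks. Two obstacles remain.

**C1. The signal vanishes with depth.** In the algorithm of [13], a correction made at the output contracts in every layer on its way back [13, Theorem 4.1]. Their experiments with residual connections and amplification did not consistently cure this. They ask for projection-based counterparts of the devices, such as initialization schemes, that made deep gradient training possible.

**C2. It is not known what projections can train.** The constraints are nonconvex, and PBL is used as a heuristic [6]. Control theory shows that very narrow residual networks *can* fit arbitrary data [12, 8, 21], but it does not show that a training rule finds the fit.

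We study both through one question.

> If a deep residual architecture is able to fit the data, can local projections find the fit, at a rate that does not deteriorate with depth?

**Contributions.** We answer this question affirmatively.

1. **Controllability implies trainability.** Under the bracket condition, cyclic projections converge from an explicit initialization to weights that fit the data exactly (Theorem 5.1). The rate is independent of depth, and all bounds are polynomial for fixed bracket length. For analytic architectures, this covers all labels that the continuous-depth model can reach, except for a null set (Corollary 5.2).
2. **A basin of attraction that does not shrink with depth.** On a transversal chain of constraints, it suffices that the violation be small *in each block*. The total violation may be arbitrarily large (Theorem 4.1).
3. **The cost of resetting.** Networks with one or two neurons per block fit $B$ separated samples after polynomially many projections (Corollary 6.1). From the same weights, the algorithm of [13] with an optimizer of bounded gain needs work $\exp(\Omega(B^{1/4}))$ (Proposition 6.2).

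Our training guarantees concern smooth branches, full batches, exact projections and the training error.

### 1.1 Related work

**Projection methods.** PBL in its present form is due to Elser [15] and builds on divide-and-concur [18]; see also [6, 16]. We know of no earlier theorem showing that it fits general labels with a deep nonlinear network. Transversality gives local linear convergence of alternating projections in the Euclidean norm [19, 14], which is not enough here (Remark 5.3). We combine a finite-length descent argument, as in [4], with exponential weights in the manner of Combes and Thomas [10]. Related forms of locality appear in sensitivity analysis [23] and in descent methods for pseudo-orbits [22].

**Guarantees for training.** Block coordinate descent with auxiliary states converges to critical points [26]. Akiyama [2] obtains global minima when the inputs are linearly independent. Standard guarantees for gradient descent use large width [3], or a small initial loss or rescaled embedding [5]. Closest to our setting, Gassiat and Suciu [17] study gradient flow for bracket-generating systems. They prove convergence when no brackets are needed and in the step-2 nilpotent case. The continuation method of [9] likewise needs a strong bracket condition. We allow every bracket length, but we analyze projections and do not settle the gradient flow problem.

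**Motion planning.** Dedicated planners can steer any bracket-generating system, for instance by tracking a path with oscillating controls [25]. Our mirrored weights adapt the loops of Coron [11] and Sontag [24]. Initializing states along a path is familiar from multiple shooting [7], and interpolating paths underlie flow matching [20]. What we prove is that an ordinary training rule converges from such a start, without computing a bracket or inverting a Gramian.

## 2 Residual networks as a feasibility problem

### 2.1 Intuitive description

After a forward pass, every constraint holds except the one at the output. The whole error sits at one end of the network, and projections are poor at transporting it.

PBL need not start this way, because its hidden states are free variables. If they drift from the inputs to the labels over $N$ blocks, each block receives a share of order $1/N$ of the error. A short stretch of blocks can absorb its share by adjusting its own weights, so no signal has to cross the network.

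### 2.2 Mathematical description

Let $X=(x_b)_{b=1}^B$ and $Y=(y_b)_{b=1}^B$ be inputs and labels in $\mathbb R^d$, padded to a common dimension. If needed, an extra coordinate makes repeated labels distinct. We consider networks

$$h_b^{(i)}=h_b^{(i-1)}+\eta\, g(h_b^{(i-1)},\theta^{(i)}),\qquad i=1,\dots,N. \tag{1}$$

Here $\eta>0$ is the branch scale, $\theta=(u,v)\in\mathbb R^p$, and $g(h,\theta)=\psi(h,u)v$ is linear in its output weights $v$. For $\theta^-:=(u,-v)$ we thus have $g(\cdot,\theta^-)=-g(\cdot,\theta)$. We write $H^{(i)}=(h_b^{(i)})_b\in\mathbb R^{Bd}$.

**Example 2.1.** Perceptron, convolutional and self-attention branches that end in a linear map have this form. So do control-affine branches $g=\sum_j v_jV_j(h)$.

The branch is evaluated by $q$ smooth scalar operations, such as inner products and activations. Their results $z\in\mathbb R^q$ satisfy $z=F(h,\theta,z)$, where $F_j$ does not depend on $z_j,\dots,z_q$. Denote the solution by $\hat z(h,\theta)$. Then $g=S\hat z$, where $S$ selects the last $d$ coordinates. Block $i$ consists of the scalar equations in

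$$z_b^{(i)}=F(h_b^{(i-1)},\theta^{(i)},z_b^{(i)}),\qquad h_b^{(i)}=h_b^{(i-1)}+\eta Sz_b^{(i)},\qquad b=1,\dots,B. \tag{2}$$

Each scalar equation holds a private copy of every variable it involves, including its output. Let $\omega_i$ collect the copies in block $i$. We write $\omega=(\omega_1,\dots,\omega_N)$ and $\|\omega\|_\infty=\max_i\|\omega_i\|_2$. There are two types of constraints.

1. **Architectural constraints $A_e$.** The copies held by equation $e$ satisfy that equation.
2. **Consensus constraints $C_x$.** All copies of the scalar variable $x$ agree. For coordinates of $H^{(0)}$ and $H^{(N)}$, they also equal the corresponding entries of $X$ and $Y$.

Every coordinate of $\omega$ is involved in exactly one $A_e$ and exactly one $C_x$. With $A=\bigcap_eA_e$ and $C=\bigcap_xC_x$, the problem is

$$\text{find }\omega\in A\cap C. \tag{P}$$

The weights of any solution map $X$ to $Y$ exactly. The set $C$ is affine, and $P$ denotes the orthogonal projector onto its direction space.

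## 3 The algorithm

### 3.1 Cyclic projections without resetting

A *sweep* projects once onto every $A_e$ and every $C_x$, in an arbitrary fixed order and with arbitrary tie-breaking. The backward traversal of [13] is one such order. Another is the *parallel order*, in which all $A_e$ come first. No forward pass is run between sweeps.

In sweep $t$, the outputs of the architectural projections assemble into a point $a^t\in A$. Those of the consensus projections assemble into a point $c^t\in C$, from which we read the weights $\theta_t$.

### 3.2 Mirrored weights

Fix integers $s,k,m$ and a compactly supported distribution $\nu$ that is invariant under $\theta\mapsto\theta^-$. A *word* consists of $s$ independent draws $\theta_1,\dots,\theta_s$ from $\nu$. Its *loop* is the sequence

$$\theta_1,\dots,\theta_s,\theta_s^-,\dots,\theta_1^-,$$

with each entry used for $k$ consecutive blocks. The loops of $m$ independent words form a *period* of $T=2skm$ blocks, which we repeat $N/T$ times. The weights are tied only at initialization.

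### 3.3 Spreading the target

Let $\gamma:[0,1]\to\mathbb R^{Bd}$ be a Lipschitz path from $X$ to $Y$. Within each loop, the hidden states leave the path and then retrace their steps.

> **Algorithm 1** Cyclic projections with a spread target.
>
> 1. Initialize the weights as in Section 3.2.
> 2. For each loop, occupying blocks $i_0+1,\dots,i_0+2sk$:
>    - run its first half forward from $Z_0=\gamma(i_0/N)$, obtaining $Z_1,\dots,Z_{sk}$;
>    - set $Z_{2sk-j}=Z_j$ for $0\le j<sk$;
>    - set $H^{(i_0+j)}=\gamma((i_0+j)/N)+Z_j-Z_0$ for $0\le j\le2sk$.
> 3. Set $z_b^{(i)}=\hat z(h_b^{(i-1)},\theta^{(i)})$, and copy all values into $\omega^0\in C$.
> 4. Repeat sweeps.

## 4 Depth-independent convergence

We call $n$ a *normal* to $A$ at $a$ if, for each equation $e$, its part $n_e$ is a nonnegative multiple of $\omega_e-a_e$ for some $\omega_e$ that projects to $a_e$. The following theorem uses only that the $A_e$ are closed and that the copies of each variable lie in at most two adjacent blocks.

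**Theorem 4.1.** *Let $\omega^0\in C$, $\mu\ge1$ and $r>0$. Suppose that for all $a,a'\in A$ within $\|\cdot\|_\infty$-distance $r$ of $\omega^0$, and all normals $n$ at $a$,*

$$\|n\|_2\le\mu\|Pn\|_2, \tag{T}$$

$$\langle n_e,a_e'-a_e\rangle\le r^{-1}\|n_e\|_2\|a'_e-a_e\|_2^2\quad\text{for every }e. \tag{R}$$

*Suppose also that $\varepsilon:=\min_{a\in A}\|\omega^0-a\|_\infty\le r\mu^{-3/2}/3600$. Then the sweeps converge to a solution $\omega^*$ of (P), and*

$$\|c^t-\omega^*\|_\infty\le1210\,\mu^{3/2}\varepsilon\, e^{-t/(40\mu^2)}.$$

*For the parallel order, (R) is not needed.*

*Proof.* **Step 1: localized norms.** Put $\alpha=1/(96\mu)$ and fix a block $j$. Let $W$ multiply block $i$ by $e^{-\alpha|i-j|}$. In this proof, $\|\omega\|:=\|W\omega\|_2$, and $\langle\cdot,\cdot\rangle$ is the associated inner product. All estimates hold for every $j$. Since $\|\omega_j\|_2\le\|\omega\|$, a bound that is uniform in $j$ also bounds $\|\cdot\|_\infty$.

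The weights are constant on each equation. Hence a Euclidean projection onto $A$ is also a nearest point for $\|\cdot\|$. Since $\sum_ie^{-2\alpha|i-j|}\le1+1/\alpha\le100\mu$, the weighted distance satisfies

$$\operatorname{dist}(\omega^0,A)\le D:=10\sqrt\mu\,\varepsilon,\qquad\text{and}\qquad\mu D\le r/360 .$$

Let $W_0$ give all copies of a variable the smallest of their weights. Then $W_0$ commutes with $P$, and $W=(I+\Sigma)W_0$ with $\Sigma$ diagonal and $0\le\Sigma\le e^\alpha-1$. If $P\bar n=0$ and $P\omega=\omega$, then $W_0\bar n$ and $W_0\omega$ are Euclidean-orthogonal. Therefore

$$|\langle\bar n,\omega\rangle|\le(e^{2\alpha}-1)\|\bar n\|\|\omega\|\le3\alpha\|\bar n\|\|\omega\|. \tag{3}$$

If $n$ is a normal at a point covered by (T), then so is $Wn$. Thus $\|n\|\le\mu\|PWn\|_2\le\mu\|PW_0n\|_2+2\alpha\mu\|n\|$. As $PW_0\bar n=0$, we obtain

$$\|n\|\le2\mu\|n+\bar n\|\qquad\text{whenever }P\bar n=0. \tag{4}$$

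**Step 2: an identity for one sweep.** Let $U$ select the coordinates whose equation precedes their consensus constraint in the sweep, and let $V=I-U$. Set $a^0=c^0=\omega^0$. In sweep $t$, the architectural projections read $Uc^{t-1}+Vc^t$, and the consensus projections read $Ua^t+Va^{t-1}$. Hence

$$n:=Uc^{t-1}+Vc^t-a^t$$

is a normal at $a^t$, while $\bar n:=Ua^t+Va^{t-1}-c^t$ satisfies $P\bar n=0$. Write $\Delta a=a^t-a^{t-1}$, $\Delta c=c^t-c^{t-1}$ and $\Gamma_t=\|c^t-a^t\|$. Then

$$c^t-a^t=n+U\Delta c,\qquad n+\bar n=-U\Delta c-V\Delta a,\qquad n+\Delta a=c^{t-1}-a^{t-1}+V\Delta c. \tag{5}$$

Expanding $\Gamma_{t-1}^2=\|c^t-a^t+\Delta a-\Delta c\|^2$ gives

$$\Gamma_{t-1}^2-\Gamma_t^2=\big(\|n+\Delta a\|^2-\|n\|^2\big)+\|\Delta c\|^2+2\langle\bar n,\Delta c\rangle. \tag{6}$$

**Step 3: a sweep cannot move far.** This step uses neither (T) nor (R). Let $d_t=\operatorname{dist}(a^{t-1},A)$, which is zero for $t\ge2$, and put $\beta=\Gamma_{t-1}+d_t$. Because $a^t$ is a nearest point,

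$$\|n\|\le\|n+\Delta a\|+d_t,\qquad\|n+\Delta a\|\le\Gamma_{t-1}+\|\Delta c\|,$$

where the second bound comes from (5). It follows that $\|\Delta a\|\le2(\beta+\|\Delta c\|)$ and $\|\bar n\|\le4(\beta+\|\Delta c\|)$. Inserting these bounds and (3) into (6) yields

$$\|\Delta c\|^2\le\beta^2+2\beta\|\Delta c\|+\tfrac14(\beta+\|\Delta c\|)\|\Delta c\|.$$

Consequently,

$$\|\Delta c\|\le4\beta,\qquad\|n\|\le5\beta,\qquad\Gamma_t\le9\beta. \tag{7}$$

In particular, $\|c^1-\omega^0\|\le4D$ and $\Gamma_1\le9D$.

**Step 4: contraction.** We show by induction on $t\ge2$, simultaneously for all $j$, that

$$\|\Delta c\|\le13\mu(\Gamma_{t-1}-\Gamma_t),\qquad\Gamma_t\le e^{-1/(40\mu^2)}\Gamma_{t-1}. \tag{8}$$

The earlier instances of (8) give $\Gamma_{t-1}\le9D$ and $\|c^{t-1}-\omega^0\|\le4D+117\mu D$. By (7), both $a^{t-1}$ and $a^t$ lie within $238\mu D\le r$ of $\omega^0$, and $\|n\|_\infty\le45D\le r/8$. So (T) and (R) apply.

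Put $\sigma^2=\|\Delta c\|^2+\|V\Delta a\|^2$. By (4) and (5),

$$\|n\|\le2\mu\sigma,\qquad\|\bar n\|\le3\mu\sigma,\qquad\Gamma_t\le3\mu\sigma .$$

By (R), the term in parentheses in (6) satisfies

$$\|\Delta a\|^2+2\langle n,\Delta a\rangle\ge\tfrac34\|\Delta a\|^2\ge\tfrac34\|V\Delta a\|^2 .$$

For the parallel order we have $V=0$, and the last lower bound holds simply because $a^t$ is a nearest point. By (3), the final term of (6) has absolute value at most $18\alpha\mu\sigma^2\le\sigma^2/4$. Hence

$$\Gamma_{t-1}^2\ge\Gamma_t^2+\tfrac12\sigma^2\ge\Big(\Gamma_t+\frac{\sigma}{13\mu}\Big)^2 .$$

Together with $\sigma\ge\Gamma_t/(3\mu)$, this proves (8).

By (8), the sequence $c^t$ converges to some $\omega^*\in C$, with $\|c^t-\omega^*\|\le13\mu\Gamma_t$ for $t\ge1$. Since $\Gamma_t\to0$ and $A$ is closed, $\omega^*\in A$. Finally, $\|c^t-\omega^*\|\le121\mu De^{-t/(40\mu^2)}$ for all $t\ge0$, which is the claimed bound. $\square$

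## 5 Controllability implies trainability

Let $G_\theta$ be the vector field on $\mathbb R^{Bd}$ that applies $g(\cdot,\theta)$ to each of the $B$ samples. With $[G,G']=DG'\,G-DG\,G'$, write

$$G_{\theta_1\dots\theta_l}=[G_{\theta_1},[\dots,[G_{\theta_{l-1}},G_{\theta_l}]\dots]].$$

The *bracket condition of length $s$* holds along $\gamma$ with constant $K$ if, for independent $\theta_j\sim\nu$,

$$\sum_{l=1}^s\mathbb E\,\big(\lambda^\top G_{\theta_1\dots\theta_l}(Z)\big)^2\ge\frac{\|\lambda\|_2^2}{K}\qquad\text{for all }Z\text{ on }\gamma\text{ and all }\lambda\in\mathbb R^{Bd}. \tag{H}$$

For $s>1$, the individual fields $G_\theta$ may span only a small subspace. The other directions are then available only by composing blocks.

Let $\Omega$ be the set of pairs $(h,\theta)$ within distance $1$ of $\{\gamma_b(t):b\le B,\ t\in[0,1]\}\times\operatorname{supp}\nu$. We enlarge $K\ge2$ so that it also bounds the following finite quantities:

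- $B,d,p,q$, the Lipschitz constant of $\gamma$, and $\|\theta\|_2$ on $\operatorname{supp}\nu$;
- $g$ and its derivatives up to order $s+1$ on $\Omega$;
- $(I-\partial_zF)^{-1}$ at the points $(h,\theta,\hat z(h,\theta))$ with $(h,\theta)\in\Omega$, and the first two derivatives of $F$ within distance $1$ of these points.

**Theorem 5.1.** *For every $s$ there are constants $C_1,C_2,C_3$ with the following property. Assume (H), and set $\tau=K^{-C_1}$ and $m=\lceil K^{C_2}\rceil$. With probability at least $1-e^{-K}$ over the words, the following holds for every $k\ge K^{C_3}$, every depth $N\ge K^{C_3}k^{3/2}$ divisible by $T$, and every sweep order.*

*Algorithm 1 with $\eta=\tau/k$ converges to weights $\theta_*$ that map $X$ to $Y$ exactly, and*

$$\max_i\|\theta_t^{(i)}-\theta_*^{(i)}\|_2\le\exp\Big(-\frac{t}{K^{C_3}k^2}\Big). \tag{9}$$

*The output error of the network with weights $\theta_t$ is at most $\exp(K^{C_3}\eta N)$ times the right-hand side of (9), once this product is at most $1/2$.*

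For fixed $k$, the bound (9) does not depend on the depth. The choice $N\asymp k^2$ gives the common scaling $\eta\asymp N^{-1/2}$.

*Proof.* All norms are Euclidean or operator norms. We write $\mathrm{poly}$ for a bound $K^{C}$, where $C$ depends only on $s$ and may change from line to line. We choose $\tau$, then $m$, then $r$, and finally $C_3$. Once $\tau$ and $m$ are chosen, $1/\tau$ and $m$ count as $\mathrm{poly}$.

**Step 1: random loops can move in every direction.** Let $\varphi_\theta^t$ be the flow of $G_\theta$, and let $\varphi^*G=(D\varphi)^{-1}G\circ\varphi$ denote the pullback. For a word, a point $Z$ on $\gamma$, and $l\le s$, define

$$\Xi_l(t_1,\dots,t_{l-1})=\big((\varphi_{\theta_1}^{t_1})^*\cdots(\varphi_{\theta_{l-1}}^{t_{l-1}})^*G_{\theta_l}\big)(Z),\qquad\xi_l(Z)=\Xi_l(\tau,\dots,\tau).$$

For $|t_j|\le1/\mathrm{poly}$, the flows stay within distance $1/8$ of $Z$. By the variational equations, the derivatives of $\Xi_l$ up to order $l$ are then at most $\mathrm{poly}$. Moreover, $\partial_{t_1}\cdots\partial_{t_{l-1}}\Xi_l(0)=G_{\theta_1\dots\theta_l}(Z)$. Integrating this mixed derivative over $[-\tau,\tau]^{l-1}$ gives

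$$2^{1-l}\sum_{\varsigma\in\{\pm1\}^{l-1}}\varsigma_1\cdots\varsigma_{l-1}\,\Xi_l(\tau\varsigma)=\tau^{l-1}\big(G_{\theta_1\dots\theta_l}(Z)+O(\mathrm{poly}\cdot\tau)\big).$$

Since $\varphi_\theta^{-\tau}=\varphi_{\theta^-}^{\tau}$, every $\Xi_l(\tau\varsigma)$ has the same law as $\xi_l(Z)$. For a unit vector $\lambda$, Jensen's inequality therefore gives

$$\mathbb E(\lambda^\top\xi_l)^2\ge\tau^{2s-2}\Big(\tfrac12\mathbb E(\lambda^\top G_{\theta_1\dots\theta_l})^2-\mathrm{poly}\cdot\tau^2\Big).$$

Sum over $l$, use (H), and take $C_1\ge3$ large. This yields $\mathbb E\sum_l\xi_l\xi_l^\top\succeq\tau^{2s-2}I/(4K)$.

The entries of $\sum_l\xi_l\xi_l^\top$ are bounded by $\mathrm{poly}$ and are $\mathrm{poly}$-Lipschitz along $\gamma$. Apply Hoeffding's inequality to each entry at each point of a grid of size $\mathrm{poly}$ on $\gamma$. For $C_2$ large, with probability at least $1-e^{-K}$, the vectors $\xi_{wl}$ of the $m$ words satisfy

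$$\frac1m\sum_{w=1}^m\sum_{l=1}^s\xi_{wl}(Z)\xi_{wl}(Z)^\top\succeq\frac{\tau^{2s-2}}{8K}I\qquad\text{for all }Z\text{ on }\gamma. \tag{10}$$

This event does not involve $k$ or $N$, and we assume it from now on.

**Step 2: the initial violation is small in each block.** Only the second equation of (2) is violated at $\omega^0$. Consider first the states $Z_j$ of Algorithm 1. They satisfy (1) exactly on the outward half of a loop. When the step $Z_j=Z_{j-1}+\eta G_\theta(Z_{j-1})$ is retraced, the violation is

$$\|Z_{j-1}-Z_j-\eta G_{\theta^-}(Z_j)\|=\eta\|G_\theta(Z_j)-G_\theta(Z_{j-1})\|\le\mathrm{poly}\cdot\eta^2 .$$

The added offset $\gamma(i/N)-Z_0$ changes by at most $K/N$ per block and has size at most $2skK/N$. Since $\eta k\le1$, we get

$$\varepsilon\le\mathrm{poly}\cdot(k^{-2}+N^{-1}). \tag{11}$$

**Step 3: transversality.** Let $a\in A$ satisfy $\|a-\omega^0\|_\infty\le r$, and put $\chi=r+\eta+k/N$. We show that (T) holds with $\mu=\mathrm{poly}\cdot k$ whenever $\chi\le1/\mathrm{poly}$.

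Let $J$ be the Jacobian at $a$ of all scalar equations with respect to the copies. Let $E$ map the free variables, that is, all except $H^{(0)}$ and $H^{(N)}$, to their copies. Then $\|J\|,\|E\|\le\mathrm{poly}$ and $PE=E$. Suppose that $JE$ has a right inverse $Q$. Every normal has the form $n=J^\top\lambda$, and $\lambda=Q^\top E^\top n=Q^\top E^\top Pn$. Hence

$$\|n\|\le\mathrm{poly}\cdot\|Q\|\,\|Pn\|.$$

It thus suffices to solve the linearized equations, for any right-hand side, with a solution at most $\mathrm{poly}\cdot k$ times as large.

Each row of $J$ is evaluated within distance $r$ of the initial values. For small $r$, the corresponding matrices $I-\partial_zF$ therefore have inverses of norm at most $\mathrm{poly}$. Eliminating the variations $\dot z^{(i)}$ leaves

$$\dot H^{(i)}=(I+\eta L_i)\dot H^{(i-1)}+\eta M_i\dot\theta^{(i)}+\rho_i. \tag{12}$$

Here $\|\rho_i\|$ is at most $\mathrm{poly}$ times the norm of the right-hand side in block $i$. The matrices $L_i$ and $M_i$ are within $\mathrm{poly}\cdot r$ of $\partial_ZG$ and $\partial_\theta G$ at $(H^{(i-1)},\theta^{(i)})$.

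We solve (12) on each period separately, with $\dot H=0$ at both ends. Suppose the period occupies blocks $i_0+1,\dots,i_0+T$, and let $Z=\gamma(i_0/N)$. In the $k$ blocks carrying the $l$th outward entry of word $w$, take

$$\dot\theta^{(i)}=\frac{\pi_{wl}}{\tau}\,(0,v^{(i)}),$$

with scalars $\pi_{wl}$ to be chosen. In the returning blocks, take $\dot\theta^{(i)}=0$.

For comparison, consider the exact trajectory that starts at $Z$ and follows each $G_{\theta^{(i)}}$ for time $\eta$. Each of its loops is the identity map near $Z$. Its variational equation therefore has transition matrix $I$ over every full loop. Within a loop, the transition matrices have norm at most $2$, because $\tau$ is small. By linearity of $g$ in $v$, our choice of $\dot\theta$ amounts to following the $l$th entry of word $w$ for an extra time $\pi_{wl}$. To first order, this moves the end of the loop by $\pi_{wl}\xi_{wl}(Z)$.

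By the error bound for Euler's method on each half-loop, the states $H^{(i)}$ lie within $\mathrm{poly}\cdot(\eta+k/N)$ of this trajectory. So (12) is the Euler scheme for its variational equation, with coefficients perturbed by at most $\mathrm{poly}\cdot\chi$. By Grönwall's inequality, the transition matrices and the response to $\pi$ differ from the exact ones by at most $\mathrm{poly}\cdot\chi$ on each loop. There are only $m\le\mathrm{poly}$ loops, so the same holds over the whole period when $\chi\le1/\mathrm{poly}$. Starting from $\dot H^{(i_0)}=0$, we obtain

$$\dot H^{(i_0+T)}=\sum_{w,l}\pi_{wl}\xi_{wl}(Z)+\mathcal R\pi+\sum_i\Psi_i\rho_i,\qquad\|\mathcal R\|\le\mathrm{poly}\cdot\chi,$$

where the $\Psi_i$, like all transition matrices within the period, have norm at most $5$.

By (10), for small $\chi$ we can make this vector zero with

$$\|\pi\|\le\mathrm{poly}\sum_i\|\rho_i\|\le\mathrm{poly}\,\sqrt T\Big(\sum_i\|\rho_i\|^2\Big)^{1/2},$$

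the sums running over the period. Each $\|\dot H^{(i)}\|$ and $\|\dot\theta^{(i)}\|$ obeys the same bound. Their joint norm over the period is thus at most $\mathrm{poly}\cdot T(\sum_i\|\rho_i\|^2)^{1/2}$, and recovering $\dot z$ costs another factor $\mathrm{poly}$.

These solutions join up, since $\dot H$ vanishes at all ends of periods, including $0$ and $N$. Adding their squared norms gives $\|Q\|\le\mathrm{poly}\cdot k$, regardless of the number of periods.

**Step 4: conclusion.** Each $A_e$ is the zero set of a function whose gradient has norm at least $1$ and whose Hessian is at most $\mathrm{poly}$ near $\omega^0$. Taylor's theorem gives (R) for $r\le1/\mathrm{poly}$. Fix $r=1/\mathrm{poly}$ small enough for this and for Step 3. By (11),

$$\mu^{3/2}\varepsilon\le\mathrm{poly}\cdot\big(k^{-1/2}+k^{3/2}/N\big).$$

For $C_3$ large, this is at most $r/3600$, and $\eta+k/N\le r$. Theorem 4.1 now gives (9).

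For the last claim, let $e_t$ be the left-hand side of (9). Let $\Delta_i$ be the distance at block $i$ between the forward passes with weights $\theta_t$ and $\theta_*$. The pass with $\theta_*$ stays within $1/4$ of the set around which $\Omega$ is defined. As long as $\Delta_{i-1}+e_t\le1/2$, we therefore have

$$\Delta_i+e_t\le(1+\mathrm{poly}\cdot\eta)(\Delta_{i-1}+e_t).$$

Induction on $i$ completes the proof. $\square$

We now express (H) in terms of what the architecture can fit. The *reachable set* $\mathcal O(X)$ consists of all points obtained from $X$ by following finitely many of the fields $G_\theta$, $\theta\in\mathbb R^p$. These are the labels that the continuous-depth model can produce with piecewise constant weights.

**Corollary 5.2.** *Let $g$ be real-analytic, and let $\nu$ be uniform on a box centered at the origin.*

1. *Condition (H) holds along some path, for some $s$ and $K$, if and only if $Y$ is an interior point of $\mathcal O(X)$.*
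2. *In that case, Theorem 5.1 applies along every Lipschitz path from $X$ to $Y$ in $\mathcal O(X)$.*
3. *The reachable labels that are not interior points form a null set.*

*Proof.* We use the Hermann–Nagano form of the orbit theorem [1, Chapter 5]. For a family of analytic vector fields that is closed under negation, the reachable sets partition the space into connected immersed submanifolds. The tangent space at each point is spanned by the fields and their iterated brackets there.

Each reachable set is thus open or null, which proves the third claim. If (H) holds along a path, every point of the path has an open reachable set. Since the path is connected, these sets coincide, so $Y$ is interior to $\mathcal O(X)$.

Conversely, suppose that $Y$ is interior. Then $\mathcal O(X)$ is open and connected, so it contains a Lipschitz path from $X$ to $Y$. At any point $Z$ of any such path, the vectors $G_{\theta_1\dots\theta_l}(Z)$ span $\mathbb R^{Bd}$. By analyticity in the weights, a covector that annihilates them for weights in the box annihilates them for all weights. Hence the quadratic form in (H) is positive definite at $Z$ for some $s$. Continuity and compactness give one $s$ and one $K$ for the whole path. $\square$

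An architecture has the *universal interpolation property* if any distinct inputs can be sent to any distinct labels. In that case every collision-free path can be used. For $d\ge2$, the random path in Appendix A is collision-free almost surely. For example, Cuchiero, Larsson and Teichmann [12] give five polynomial vector fields on $\mathbb R^d$, $d\ge2$, with this property for every $B$. Projections therefore train a network with five weights per block to fit any number of distinct inputs and distinct labels.

**Remark 5.3.** Two features of Theorem 4.1 are essential to this argument. The loops close only up to an error of order $k^{-2}$ per block, while $\mu$ is of order $k$, so the exponent $3/2$ has to be less than $2$. The blockwise norm is also needed. In the Euclidean norm, our bound on the violation has order $\sqrt N(k^{-2}+N^{-1})\ge2/k$, and no choice of depth makes this small compared with $1/\mu$.

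## 6 Polynomial training time and the cost of resetting

We illustrate the bounds on two narrow architectures:

$$g(h,\theta)=v\sin(w^\top h+\beta), \tag{13}$$

$$g(h,\theta)=\big(v_1\sin(w_1^\top h_2+\beta_1),\ v_2\sin(w_2^\top h_1+\beta_2)\big). \tag{14}$$

The first has one neuron per block. The second is a coupling block, with $h=(h_1,h_2)$ split into equal halves. It requires brackets whenever two samples agree on one half, as zero-padded inputs may. Both are split into inner products, sines and scalar products.

**Corollary 6.1.** *Let $d\ge2$. Suppose that the inputs lie in $[0,1]^d$ with pairwise distances at least $\delta$, and that the same holds for the labels. For either architecture, Algorithm 1 can be run with depth polynomial in $B,d,1/\delta,1/\zeta$ so that the following holds with probability at least $1-\zeta$. For every $\epsilon\in(0,1)$, the output error is at most $\epsilon$ after $\mathrm{poly}(B,d,1/\delta,1/\zeta)\log(2/\epsilon)$ sweeps.*

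*Proof.* Appendix A provides a path and a box for which (H) holds with a polynomial constant, except with probability $\zeta/2$. It uses $s=1$ for (13) and $s=2$ for (14). The other quantities bounded by $K$ are also polynomial, since $(\partial_zF)^3=0$. Take $K\ge\log(2/\zeta)$ and apply Theorem 5.1 with the smallest admissible $k$ and $N$. $\square$

By contrast, [13, Algorithm 2] recomputes the hidden states by a forward pass before each backward sweep. It passes the weight residuals to an optimizer. We say that the optimizer has *gain* $\kappa$ if it moves each $\theta^{(i)}$ by at most $\kappa$ times the largest residual received so far for that block. This covers SGD, momentum, and Adam with its usual regularizing constant. It does not cover exactly scale-invariant updates.

**Proposition 6.2.** *Consider (13) or (14), with fixed inputs in $[0,1]^d$, any depth $N$, and $\eta\le1$. Fix initial weights with $\|\theta^{(i)}\|_2\le R_0$ and $\eta R_0^2\le1/2$. Run $t$ steps of [13, Algorithm 2] with gain $\kappa$. Assume that its output step has length at most $\Lambda$, as is the case for a Lipschitz loss.*

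*If the labels are independent and uniform on $[0,1]^d$, the probability that all outputs end within $0.1$ of their labels is at most*

$$\exp\big(d(C\log^4M-B)\big),\qquad M=3+d+N+R_0+t\kappa\Lambda,$$

*where $C$ is an absolute constant.*

*Proof.* We first make the contraction in [13, Theorem 4.1] independent of the weights. After a forward pass, every equation is satisfied. If its output is displaced, projection displaces its input copies by at most the same amount in total [13, Eq. (4)]. Averaging copies does not increase the sum of squared displacements either. For the linear equation $h^+=h+\eta z$, direct projection shows that the squared displacement is multiplied by

$$\frac{1+\eta^2}{(2+\eta^2)^2}\le\frac14 .$$

The signal therefore halves in each block. Whatever the labels, $\theta^{(N-j)}$ stays within $M2^{-j}$ of its initial value.

On this product of balls, the hidden states are bounded by $M^3$. Since $g(\cdot,\theta)$ is $\frac12\|\theta\|_2^2$-Lipschitz, block $N-j$ has Lipschitz constant at most $\frac32(1+M^24^{-j})$. Hence each output is Lipschitz in $\theta^{(N-j)}$ with constant $(3/2)^je^{O(\log^2M)}$.

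It follows that restoring the initial weights in all but the last $O(\log^2M)$ blocks changes each output by at most $0.005$. Rounding the remaining weights to precision $e^{-O(\log^2M)}$ changes it by at most another $0.005$. So every attainable network is within $0.01$ of one of $\exp(O(d\log^4M))$ networks that do not depend on the labels.

Each of these networks is within $0.11$ of all labels with probability at most $0.22^{Bd}\le e^{-Bd}$. A union bound completes the proof. $\square$

Random labels are inverse-polynomially separated with high probability, and the weights of Algorithm 1 satisfy the hypotheses above. Take inverse-polynomially separated inputs, with $d,\kappa,\Lambda$ polynomial in $B$. Then Algorithm 1 fits the labels with polynomial work, while resetting requires $N+t\ge\exp(\Omega(B^{1/4}))$.

## 7 Conclusion and future outlook

Vanishing targets are a real computational barrier when every sweep starts from a forward pass. They do not prevent projections from training deep networks. Once the target is spread over the depth, local corrections suffice, and an analytic residual architecture can be trained whenever its continuous-depth model can fit the labels robustly.

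Several questions remain open. Our polynomial bounds are large, and their degree grows with the bracket length. We retain hidden states for the whole data set and give no bound on the test error. For architectures that are not universal interpolators, a path in the reachable set must be supplied. It would also be useful to extend Theorem 5.1 to Douglas–Rachford iterations and to nonsmooth branches. For the latter, the parallel case of Theorem 4.1 already needs no smoothness.

## A Paths and brackets for the examples

### A.1 A collision-free path

Draw midpoints $o_b$ independently and uniformly from $[0,1]^d$. Let $\gamma_b$ move linearly from $x_b$ to $o_b$ on $[0,\frac12]$, and from $o_b$ to $y_b$ on $[\frac12,1]$. Put $\delta'=\zeta\delta/(16dB^2)$. We claim that, with probability at least $1-\zeta/2$, all samples stay at least $\delta'$ apart.

For a pair $b\ne b'$, write $\bar x=x_b-x_{b'}$ and $\bar o=o_b-o_{b'}$. Suppose that $\|(1-t)\bar x+t\bar o\|_2\le\delta'$ for some $t\in[0,1]$. Since $\|\bar x\|_2\ge\delta\ge2\delta'$ and $\|\bar o-\bar x\|_2\le2\sqrt d$, we have $t\ge\delta/(4\sqrt d)$.

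As $d\ge2$, we may fix a unit vector $n\perp\bar x$. Then $|n^\top\bar o|\le4\sqrt d\,\delta'/\delta$. The density of $n^\top\bar o$ is at most $\sqrt d$, so this event has probability at most $8d\delta'/\delta$. The second half of the path is handled in the same way, and a union bound over pairs and halves proves the claim.

Below, $\nu$ is uniform on the box where the entries of $v$ lie in $[-1,1]$, those of $w$ in $[-R,R]$, and the phases in $[-\pi,\pi]$.

### A.2 One neuron per block

For (13),

$$\mathbb E\,g(h,\theta)g(h',\theta)^\top=\frac16\prod_{j=1}^d\frac{\sin R(h_j-h_j')}{R(h_j-h_j')}\;I .$$

This equals $I/6$ when $h=h'$. It has norm at most $\sqrt d/(6R\delta')$ when $\|h-h'\|_2\ge\delta'$. With $R=2B\sqrt d/\delta'$, diagonal dominance gives (H) with $s=1$ and constant $12$.

### A.3 Coupling blocks

For (14), write $g=f+f'$, where $f$ updates the first half and $f'$ the second. Two fields that update the same half commute. The bracket of two independent branches is therefore a sum of two independent centered terms, each distributed up to sign as

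$$[f,f']=\big(-(w_1^\top v_2)\,v_1\cos\phi_1\sin\phi_2,\ \ (w_2^\top v_1)\,v_2\sin\phi_1\cos\phi_2\big),$$

where $\phi_1=w_1^\top h_2+\beta_1$ and $\phi_2=w_2^\top h_1+\beta_2$. At a single point, the second-moment matrix of this term is $\frac{dR^2}{216}I$.

Now take two points with $\|h-h'\|_2\ge\delta'$, and consider an entry of their mixed second moment. Averaging over the phases leaves a quadratic polynomial in $w$, of size $O(d^2R^2)$. It is multiplied by a sine or cosine of $w_1^\top(h_2-h_2')$ and by a sine or cosine of $w_2^\top(h_1-h_1')$. Some coordinate of $w$ appears with frequency at least $\delta'/\sqrt d$. One integration by parts in that coordinate bounds the entry by $O(d^{5/2}R/\delta')$.

For $R=CBd^3/\delta'$ with $C$ a large absolute constant, diagonal dominance gives (H) with $s=2$ and an absolute constant.
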